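# AN ELEMENTARY PROOF OF THE ARUTYUNOV–IZMAILOV COVERING THEOREM FOR 2-REGULAR MAPPINGS ON CONVEX CONES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We give a short self-contained proof of the theorem of Arutyunov and Izmailov on covering by a mapping between finite-dimensional spaces which is 2-regular in some direction with respect to a closed convex cone. The theorem is obtained in full, including its polyhedral case, and the second derivative is needed at the reference point only. The proof minimizes a penalized residual over a compact set and passes to the limit in the first-order optimality condition. It uses no fixed point or coincidence theorem, no iteration, and no result on metric regularity.

**Key words:** constrained equation; singular solution; covering; 2-regularity; convex cone; penalty function.

**AMS subject classifications.** 47J05, 49J53, 90C31.

## 1 Introduction

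The subject of this note is the solvability, for small $w$, of the constrained equation

$$\Phi(u)=w,\quad u\in\bar u+K, \tag{1.1}$$

where $K\subset\mathbb R^p$ is a closed convex cone, and $\Phi:\mathbb R^p\to\mathbb R^q$ is a smooth mapping with $\Phi(\bar u)=0$. Under Robinson's condition $\Phi'(\bar u)K=\mathbb R^q$, problem (1.1) has a solution near $\bar u$ for every small $w$ [13]. Without this condition, one can still use second derivatives to describe a set of right-hand sides for which a solution exists.

The appropriate assumption is 2-regularity; see [6, 11] for the case $K=\mathbb R^p$. Arutyunov [2] proved a covering theorem for 2-regular mappings on cones. Arutyunov and Izmailov [3, Theorem 2.2] weakened its regularity assumption, and applied the result to complementarity and equilibrium problems. It is their theorem that we prove here.

The proof in [3] constructs a solution. It replaces a possibly nonclosed radial cone by two polyhedral subcones, and checks that corrections taken from them are feasible. It then shows that an auxiliary linear mapping covers at a linear rate, estimates the Lipschitz constant of a remainder, and applies a coincidence theorem in metric spaces.

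Later work has moved toward other, mostly more general, settings: convex sets that need not be conical [4], covering along curves in Banach spaces [5], and set-valued mappings that are regular in the sense of Gfrerer [10]. Related higher-order results for generalized equations are derived in [15] from the Eilenberg–Montgomery fixed point theorem. Our description of [4, 5, 10] rests on their abstracts, and the detailed comparison in Remark 2.1 is with [3], which contains the simplest proof of the full theorem previously known to us.

We argue by contradiction. If a right-hand side is not attained, the residual at the minimizer of a suitable penalty function is nonzero and can be normalized. A limit of these unit vectors then violates 2-regularity.

The devices involved are not new. Minimizing a residual is a textbook way to prove openness in the inverse function theorem [16]. A quadratic penalty followed by a limit of normalized multipliers is McShane's method for the multiplier rule [12], and penalties are applied to abnormal problems in [1]. Limits of multipliers along a direction underlie the second-order theories of Gfrerer [8] and of Benko and Mehlitz [7], which are the closest in spirit to our argument; see also [9, Section 3] for equivalent forms of unconstrained 2-regularity. Indeed, it is noted in [3] that for directions in the interior of $K$ the theorem can be derived from [8]. Finally, the form of our trial points is taken from [3]. The contribution of this note is to combine these devices into a direct proof, for any direction of 2-regularity in $K$, that needs none of the general theories.

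Section 2 contains one lemma on linear operators, followed by the theorem and its proof. Besides basic calculus, we use two facts on cones. A polyhedral cone is finitely generated [14, Theorem 19.1]. A nonnegative combination of finitely many vectors is a nonnegative combination of a linearly independent subfamily of them (Carathéodory's theorem [14, Corollary 17.1.2]).

Our notation follows [3]. Norms are Euclidean, and $B(u,t)$ is the closed ball of radius $t$ about $u$. The linear hull, conic hull, and relative interior of a set are denoted by span, cone, and ri. For $\bar v\in K$, the radial cone to $K$ at $\bar v$ is $R_K(\bar v)=\{sh\mid s\ge0,\ h\in K-\bar v\}$.

## 2 Covering theorem

Given a linear operator $A:\mathbb R^p\to\mathbb R^q$ and a closed convex cone $K\subset\mathbb R^p$, we consider closed convex cones $C\subset\mathbb R^q$ such that

$$C\setminus\{0\}\subset\operatorname{ri}AK,\qquad\text{or}\qquad K\text{ is polyhedral and }C=AK. \tag{2.1}$$

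All we need to know about such cones is the following weak form of the linear result in [2] and [3, Theorem 2.1].

**Lemma 2.1** *Under* (2.1)*, every sequence $\{c^k\}\subset C$ converging to $0$ has a subsequence along which $c^k=Az^k$ with $z^k\in K$ and $z^k\to0$.*

**Proof.** If infinitely many $c^k$ vanish, take $z^k=0$. So we may assume that all $c^k\ne0$.

We first find $a^1,\dots,a^m\in K$ such that $c^k\in\operatorname{cone}\{Aa^1,\dots,Aa^m\}$ along a subsequence. If $K$ is polyhedral, take its generators. Otherwise, pass to a subsequence with $c^k/\|c^k\|\to d\in C\setminus\{0\}\subset\operatorname{ri}AK$. Then $AK$ contains a simplex which is a neighborhood of $d$ in $\operatorname{span}AK$, and we take preimages in $K$ of its vertices.

By Carathéodory's theorem, along a further subsequence we have $c^k=\sum_{i\in I}\alpha_i^kAa^i$ with $\alpha_i^k\ge0$ and with one fixed linearly independent family $Aa^i$, $i\in I$. Independence and $c^k\to0$ give $\alpha_i^k\to0$. Set $z^k=\sum_{i\in I}\alpha_i^ka^i$. ∎

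The next statement is [3, Theorem 2.2], except that there $\Phi''$ is also required to exist near $\bar u$ and to be continuous at $\bar u$.

**Theorem 2.1** *Let $\Phi:\mathbb R^p\to\mathbb R^q$ be differentiable near $\bar u\in\Phi^{-1}(0)$ and twice differentiable at $\bar u$, and write $A=\Phi'(\bar u)$, $Q=\Phi''(\bar u)$. Let $K\subset\mathbb R^p$ be a closed convex cone, and let $\bar v\in K$ satisfy $\|\bar v\|<1$ and the 2-regularity condition*

$$\operatorname{span}AR_K(\bar v)+Q[\bar v,\,\ker A\cap R_K(\bar v)]=\mathbb R^q. \tag{2.2}$$

*Fix a closed convex cone $C$ satisfying* (2.1)*, a point $\bar w\in\operatorname{ri}AK$, and $\varepsilon>0$, and set*

$$\varphi(t)=tA\bar v+t^2\Big(\frac12Q[\bar v,\bar v]+\bar w\Big).$$

*Then there are $\theta>0$ and $t_0>0$ such that, for every $t\in[0,t_0]$,*

$$\varphi(t)+\big(B(0,\theta t)\cap C\big)+B(0,\theta t^2)\subset\Phi\big((\bar u+K\cap\operatorname{cone}B(\bar v,\varepsilon))\cap B(\bar u,t)\big). \tag{2.3}$$

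**Proof.** We may assume that $\bar u=0$ and $\varepsilon\le1-\|\bar v\|$. Set $D=K\cap B(\bar v,\varepsilon)$. Then the right-hand side of (2.3) contains $\Phi(tD)$, and (2.3) is trivial for $t=0$.

Suppose that the assertion is false. Taking $\theta=t_0=1/k$, we obtain positive $t_k\to0$, and vectors $c^k\in C$ and $e^k\in\mathbb R^q$ tending to $0$, such that

$$G_k(v)=\frac{\Phi(t_kv)-\varphi(t_k)-t_kc^k-t_k^2e^k}{t_k^2}$$

has no zero in $D$. By Lemma 2.1, we may assume that $c^k=Az^k$ with $z^k\in K$, $z^k\to0$. Then

$$G_k(v)=\frac1{t_k}A(v-\bar v-z^k)-\bar w+H_k(v), \tag{2.4}$$

where

$$H_k(v)=\frac{\Phi(t_kv)-t_kAv}{t_k^2}-\frac12Q[\bar v,\bar v]-e^k.$$

From now on $k$ is large, so that $H_k$ is differentiable near $D$, with $H_k'(v)=(\Phi'(t_kv)-A)/t_k$. The expansions $\Phi(u)=Au+\frac12Q[u,u]+o(\|u\|^2)$ and $\Phi'(u)=A+Q[u,\cdot]+o(\|u\|)$ show that

$$H_k(x^k)\to0\quad\text{and}\quad H_k'(x^k)\to Q[\bar v,\cdot]\qquad\text{whenever }x^k\to\bar v. \tag{2.5}$$

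Let $v^k$ minimize the function

$$f_k(v)=\|G_k(v)\|+\|v-\bar v\|^2$$

over the compact set $D$. Since $G_k(v^k)\neq0$, the function $f_k$ is differentiable at $v^k$, and we can set $\lambda^k=G_k(v^k)/\|G_k(v^k)\|$. Passing to a subsequence, let $\lambda^k\to\lambda$, where $\|\lambda\|=1$.

Choose $\bar a\in K$ with $A\bar a=\bar w$. The points $x^k=\bar v+z^k+t_k\bar a$ lie in $K$ and tend to $\bar v$, so eventually they lie in $D$. By (2.4) and (2.5), $G_k(x^k)=H_k(x^k)\to0$. Hence

$$\|v^k-\bar v\|^2\le f_k(v^k)\le f_k(x^k)\to0.$$

Thus $v^k\to\bar v$. In particular, $v^k$ is eventually interior to $B(\bar v,\varepsilon)$, and so it is a local minimizer of $f_k$ on the convex set $K$. Therefore $f_k'(v^k)(v-v^k)\ge0$ for all $v\in K$. Adding the inequality $\langle\lambda^k,G_k(v^k)\rangle\ge0$, we get

$$\big\langle\lambda^k,\,G_k(v^k)+G_k'(v^k)(v-v^k)\big\rangle+2\langle v^k-\bar v,\,v-v^k\rangle\ge0\qquad\forall\,v\in K. \tag{2.6}$$

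Fix any $a\in K$ and $h\in\ker A\cap(K-\bar v)$, and apply (2.6) with

$$v=(\bar v+h)+z^k+t_ka.$$

This point is a sum of three elements of $K$, so it belongs to $K$. Also, $v-v^k\to h$. By (2.4),

$$G_k(v^k)+G_k'(v^k)(v-v^k)=\frac1{t_k}A(v-\bar v-z^k)-\bar w+H_k(v^k)+H_k'(v^k)(v-v^k),$$

and the first term on the right equals $Aa$, because $Ah=0$. Passing to the limit in (2.6) with the help of (2.5), we obtain

$$\big\langle\lambda,\,Aa-\bar w+Q[\bar v,h]\big\rangle\ge0\qquad\forall\,a\in K,\ \ \forall\,h\in\ker A\cap(K-\bar v). \tag{2.7}$$

For $h=0$, (2.7) says that $\langle\lambda,\cdot\rangle$ attains its minimum over $AK$ at the relative interior point $\bar w$. Hence this linear function vanishes on $\operatorname{span}AK$, which contains $\operatorname{span}AR_K(\bar v)$. For $a=\bar a$, (2.7) and positive homogeneity show that it is nonnegative on $Q[\bar v,\ker A\cap R_K(\bar v)]$. By (2.2), it is then nonnegative on all of $\mathbb R^q$. This contradicts $\|\lambda\|=1$. ∎

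**Remark 2.1** Three features of the argument account for the steps of [3] that are no longer needed.

First, $a$ and $h$ are fixed before $k$ tends to infinity. No bound or feasibility estimate has to hold uniformly in them, and it does not matter whether $R_K(\bar v)$ is closed. This removes the polyhedral subcones of $R_K(\bar v)$ and the constants attached to them.

Second, adding the residual to the optimality condition in (2.6) cancels the term $t_k^{-1}Av^k$. The different orders in $t$ therefore need no separate treatment. This removes the splitting of the image space and the covering properties of the auxiliary linear mappings.

Third, the only existence result applied to the nonlinear problem is that a continuous function attains its minimum on a compact set. It replaces the coincidence theorem, and the two limits in (2.5) replace the Lipschitz estimate of the remainder. In exchange, the argument relies on finite dimensionality and gives no explicit values of $\theta$ and $t_0$.

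## References

[1] A.V. Arutyunov. Optimality Conditions: Abnormal and Degenerate Problems. Kluwer, Dordrecht, 2000.

[2] A.V. Arutyunov. Covering of nonlinear maps on a cone in neighborhoods of irregular points. Math. Notes 77 (2005), 447–460.

[3] A.V. Arutyunov and A.F. Izmailov. Stability of possibly nonisolated solutions of constrained equations, with applications to complementarity and equilibrium problems. Set-Valued Var. Anal. 26 (2018), 327–352. Statements are numbered as in the version of October 19, 2017.

[4] A.V. Arutyunov and A.F. Izmailov. Covering on a convex set in the absence of Robinson's regularity. SIAM J. Optim. 30 (2020), 604–629.

[5] A.V. Arutyunov and S.E. Zhukovskiy. Generalization of Banach's theorem for cones and covering along curves. Russian Universities Reports. Mathematics 28 (2023), no. 144, 361–370.

[6] E.R. Avakov. Theorems on estimates in the neighborhood of a singular point of a mapping. Math. Notes 47 (1990), 425–432.

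[7] M. Benko and P. Mehlitz. On the directional asymptotic approach in optimization theory. Math. Program. 209 (2025), 859–937.

[8] H. Gfrerer. On metric pseudo-(sub)regularity of multifunctions and optimality conditions for degenerated mathematical programs. Set-Valued Var. Anal. 22 (2014), 79–115.

[9] H. Gfrerer and J.V. Outrata. On computation of limiting coderivatives of the normal-cone mapping to inequality systems and their applications. Optimization 65 (2016), 671–700.

[10] A.F. Izmailov and M. Jelitte. Covering for set-valued mappings in the absence of metric regularity. Preprint, Optimization Online, 2026.

[11] A.F. Izmailov, A.S. Kurennoy, and M.V. Solodov. Critical solutions of nonlinear equations: stability issues. Math. Program. 168 (2018), 475–507.

[12] E.J. McShane. The Lagrange multiplier rule. Amer. Math. Monthly 80 (1973), 922–925.

[13] S.M. Robinson. Stability theory for systems of inequalities, Part II: Differentiable nonlinear systems. SIAM J. Numer. Anal. 13 (1976), 497–513.

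[14] R.T. Rockafellar. Convex Analysis. Princeton University Press, Princeton, 1970.

[15] T. Roubal. Anisotropic higher-order semiregularity of degenerate generalized equations. arXiv:2607.29114, 2026.

[16] M. Spivak. Calculus on Manifolds. Benjamin, New York, 1965.
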